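\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Kinf}{\mathcal{K}_\infty}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\PD}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\meas}{meas}

\title[Integral ISS beyond bilinear growth]{Integral input-to-state stability beyond bilinear growth for systems with unbounded control operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

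\begin{document}

\begin{abstract}
We consider systems $\dot x=Ax+B_0u+BF(x,u)$ on Banach spaces, where $B_0,B$ are $L^\infty$-admissible and $\|F(x,u)\|\le g(\|x\|)\xi(\|u\|)$ with $\xi\in\K$. We prove that uniform global asymptotic stability at zero input is equivalent to integral input-to-state stability (iISS) if $g$ satisfies an Osgood-type condition determined by the response of $(A,B)$ to sparse inputs. The condition always admits some superlinear $g$, and the proof yields a globally Lipschitz iISS Lyapunov function.

For exponentially stable semigroups we also prove converse results. If $g(r)/r$ is eventually nondecreasing, the condition is necessary for all systems of growth $g$ to be iISS, provided that $(A,B)$ has a persistence property or that delays are allowed in $F$. For every nonzero $B$ that is $L^p$-admissible with $p<\infty$, we find the critical exponent for the growth $r\ln^\gamma r$.
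\end{abstract}

\maketitle

\section{Introduction}

A control system should return to rest when it is left alone, and moderate disturbances should not drive it far from rest. Input-to-state stability \cite{Son89} expresses both demands in one estimate, in which a disturbance is measured by its amplitude. This is usually too much to ask when the input multiplies the state. The appropriate notion is then integral input-to-state stability (iISS), which measures the input by an integral \cite{Son98,ASW00}. Sontag \cite{Son98} showed that a finite-dimensional bilinear system is iISS as soon as its drift matrix is Hurwitz.

Mironchenko and Ito \cite{MI16} carried this result over to Banach spaces. Their main theorem concerns $\dot x=Ax+B_0u+F(x,u)$ with a bounded operator $B_0$ and $\|F(x,u)\|\le\|x\|\xi(\|u\|)$. It states that iISS is equivalent to uniform global asymptotic stability at zero input (0-UGAS). Lyapunov functions for such systems were given in \cite{MI16} for a class of Hilbert space systems and in \cite{MW18} for Banach spaces. Time-varying nonlinearities with an affine bound were treated in \cite{MRH23}. We refer to \cite{MP20} for a survey.

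Boundary control leads to the larger class
\begin{equation}\label{sys}
\dot x(t)=Ax(t)+B_0u(t)+BF(x(t),u(t))
\end{equation}
with unbounded operators $B_0$ and $B$. Building on the linear theory of \cite{JNPS18}, Hosfeld, Jacob and Schwenninger \cite{HJS22} proved the equivalence for bilinearly bounded $F$ when these operators are admissible with respect to Orlicz spaces. Recently Arora, Preu\ss ler and Schwenninger \cite{APS26} showed that $L^\infty$-admissibility already implies this hypothesis.

In all these equivalence theorems $F$ grows at most linearly in the state. Here we assume only $\|F(x,u)\|\le g(\|x\|)\xi(\|u\|)$ and ask how fast $g$ may grow. Let $\kappa(\delta)$ be the supremum of $\|x(1)\|$ over the solutions of $\dot x=Ax+Bv$, $x(0)=0$, for which $\|v\|_\infty\le1$ and $v$ vanishes outside a set of measure $\delta$. Let $\tau$ be the generalized inverse of $\kappa$. Our condition is
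\begin{equation}\label{O}\tag{O}
\int_1^\infty\tau\Big(\frac{c\,r}{g(r)}\Big)\frac{dr}{r}=\infty\qquad\text{for every }c>0 .
\end{equation}
For $L^\infty$-admissible operators and under the usual Lipschitz assumption on $F$, we obtain the following results.
\begin{itemize}
\item Under \eqref{O}, the properties 0-UGAS and iISS are equivalent to each other and to the existence of a globally Lipschitz iISS Lyapunov function (Theorem~\ref{thm:main}). This contains the equivalences for bilinear systems in \cite{MI16,HJS22,APS26}. For every $B$ it also covers some superlinear $g$ (Corollary~\ref{cor:super}).
\item Let the semigroup be exponentially stable and let $g(r)/r$ be eventually nondecreasing. If $(A,B)$ is \emph{persistent}, then \eqref{O} is also necessary for all systems of growth $g$ to be iISS (Theorem~\ref{thm:nec}). Persistence holds for bounded $B$, for groups, and for analytic semigroups for which $\|(\lambda-A_{-1})^{-1}B\|$ decays like a power of $\lambda$. It is not needed if $F$ may contain a delay (Corollary~\ref{cor:delay}).
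\item Let the semigroup be exponentially stable and let $B\ne0$ be $L^p$-admissible for some $p<\infty$. Then the critical exponent for the growth $r\ln^\gamma r$ is $\limsup_{\delta\to0}\ln\kappa(\delta)/\ln\delta$, with or without persistence (Theorem~\ref{thm:exp}).
\end{itemize}
For example, $r\ln^\gamma r$ is permitted exactly for $\gamma\le1$ when $B\neq0$ is bounded, and exactly for $\gamma\le1/4$ for the heat equation on $L^2(0,1)$ with a Dirichlet input.

For bounded $B\ne0$ and superlinear $g$, condition \eqref{O} is Osgood's condition $\int^\infty dr/g(r)=\infty$, as Bihari's inequality \cite{Bih56} would suggest. Generalized Osgood conditions are known to govern uniqueness and blow-up for scalar Volterra equations \cite{Gri81,Myd94}, and blow-up for heat equations with a nonlinear boundary flux \cite{Wal75}. The shape of \eqref{O} and the counting of dyadic levels come from that theory. Two further difficulties appear in our problem. First, an input of small energy can be scattered over a long time, so excluding blow-up is not enough. In Example~\ref{ex:gap} the two questions have different answers. Second, no positivity is available, and a destabilizing input must avoid cancelling the very state that amplifies it.

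Section~\ref{sec:problem} fixes the setting, and Section~\ref{sec:lyap} gives the Lyapunov condition that we use. Section~\ref{sec:main} starts with linear estimates, continues with the equivalence theorem and the Lyapunov construction, and ends with the converse results. Examples follow in Section~\ref{sec:ex} and conclusions in Section~\ref{sec:concl}. Three auxiliary proofs are placed in the Appendix.

We write $\R_+=[0,\infty)$ and denote by $L(X,Y)$ the bounded linear operators from $X$ to $Y$. Vector-valued functions are strongly measurable, $\|\cdot\|_p$ is the $L^p$-norm in time, $\meas$ is Lebesgue measure and $\one_E$ is the indicator of $E$. The relation $f\asymp h$ means that $f/h$ stays between two positive constants.

\section{Problem formulation}\label{sec:problem}

Let $X,U,Y$ be real or complex Banach spaces, and let $A$ generate a $C_0$-semigroup $T$ on $X$. Let $X_{-1}$ be the completion of $X$ in the norm $\|(\lambda_0-A)^{-1}\cdot\|$, with $\lambda_0$ in the resolvent set, and let $T_{-1}$ and $A_{-1}$ be the usual extensions. In \eqref{sys} we have $B_0\in L(U,X_{-1})$, $B\in L(Y,X_{-1})$, $F:X\times U\to Y$ and $u\in L^\infty(\R_+;U)$.

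The class $\PD$ consists of the continuous functions $\R_+\to\R_+$ that vanish exactly at $0$. Its strictly increasing members form $\K$, and the unbounded members of $\K$ form $\Kinf$. The class $\LL$ consists of the continuous functions that decrease strictly to $0$. A continuous $\beta$ belongs to $\KL$ if $\beta(\cdot,t)\in\K$ for $t\ge0$ and $\beta(r,\cdot)\in\LL$ for $r>0$.

The input maps of $B$ are $\Phi_tv=\int_0^tT_{-1}(t-s)Bv(s)\,ds$, and those of $B_0$ are denoted by $\Phi^0_t$. The operator $B$ is \emph{$L^p$-admissible} if $\Phi_t\in L(L^p(0,t;Y),X)$ for one, and hence every, $t>0$. In that case
\begin{equation}\label{comp}
\Phi_{t+s}v=T(s)\Phi_tv+\Phi_s\big(v(t+\cdot)\big),\qquad t,s\ge0 .
\end{equation}
By $\|\Phi_t\|$ we always mean the norm on $L^\infty(0,t;Y)$. We rely on the following result.

\begin{proposition}[{\cite[Proposition 2.1, Remarks 2.2(b), Corollary 1.2]{APS26}}]\label{prop:APS}
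Let $B$ be $L^\infty$-admissible. Then there are $C>0$ and a continuous, convex, increasing $\Psi:\R_+\to\R_+$ with $\Psi(0)=0$ such that
\[
\|\Phi_1v\|\le C\inf\Big\{\lambda>0:\int_0^1\Psi(\|v(s)\|/\lambda)\,ds\le1\Big\},\qquad v\in L^\infty(0,1;Y).
\]
Moreover, $\|\Phi_t\|\to0$ as $t\to0$, and $t\mapsto\Phi_tv$ is continuous in $X$ for bounded $v$.
\end{proposition}

If $B$ is $L^p$-admissible with $p<\infty$, this is classical \cite{Wei89}, with $\Psi(s)=s^p$.

\begin{definition}
A \emph{growth function} is a locally Lipschitz nondecreasing function $g:\R_+\to(0,\infty)$. System \eqref{sys} \emph{has growth $g$} if there is $\xi\in\K$ with
\begin{equation}\label{growth}
\|F(x,u)\|\le g(\|x\|)\,\xi(\|u\|),\qquad x\in X,\ u\in U .
\end{equation}
\end{definition}

The following assumption is in force throughout.

\begin{assumption}\label{ass}
The operators $B_0$ and $B$ are $L^\infty$-admissible, and \eqref{growth} holds for a growth function $g$. On each bounded subset of $X\times U$ the map $F$ is Lipschitz in $x$, uniformly in $u$. The function $F(x(\cdot),u(\cdot))$ is measurable whenever $x(\cdot)$ is continuous and $u(\cdot)$ is measurable.
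\end{assumption}

The last requirement holds if $F$ is continuous. A solution of \eqref{sys} is a continuous $X$-valued function with
\begin{equation}\label{mild}
x(t)=T(t)x_0+\Phi^0_tu+\Phi_tF(x(\cdot),u(\cdot)).
\end{equation}
By Proposition~\ref{prop:APS}, the right-hand side is a contraction on a suitable ball of $C([0,h],X)$, where $h>0$ depends only on bounds for $\|x_0\|$ and $\|u\|_\infty$. Hence there is a unique maximal solution, and it is unbounded if its interval of existence is finite. See \cite{Mir24} for a general treatment.

\begin{definition}
System \eqref{sys} is \emph{0-UGAS} if there is $\beta\in\KL$ such that $\|x(t)\|\le\beta(\|x_0\|,t)$ for all solutions with $u=0$. It is \emph{iISS} if all maximal solutions are global and there are $\beta\in\KL$, $\theta\in\Kinf$ and $\mu\in\K$ such that
\begin{equation}\label{iiss}
\|x(t)\|\le\beta(\|x_0\|,t)+\theta\Big(\int_0^t\mu(\|u(s)\|)\,ds\Big)
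\end{equation}
for all $x_0\in X$, $u\in L^\infty(\R_+;U)$ and $t\ge0$.
\end{definition}

Since $F(x,0)=0$, the system is 0-UGAS if and only if $\|T(t)\|\to0$. This is equivalent to exponential stability, that is, to the existence of $M\ge1$ and $\omega>0$ with
\begin{equation}\label{exp}
\|T(t)\|\le Me^{-\omega t},\qquad t\ge0 .
\end{equation}

\section{A Lyapunov condition for {\rm i}ISS}\label{sec:lyap}

As our inputs are only measurable, we state the dissipation inequality in integrated form.

\begin{definition}
A continuous $V:X\to\R_+$ is an \emph{iISS Lyapunov function} for \eqref{sys} if there are $\psi_1,\psi_2\in\Kinf$, $\alpha\in\PD$ and $\sigma\in\K$ such that $\psi_1(\|x\|)\le V(x)\le\psi_2(\|x\|)$ on $X$ and
\begin{equation}\label{diss}
V(x(t))-V(x(s))\le\int_s^t\big(-\alpha(\|x(r)\|)+\sigma(\|u(r)\|)\big)\,dr
\end{equation}
for every solution and all $s\le t$ in its interval of existence.
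\end{definition}

For continuous inputs, \eqref{diss} implies the inequality for the Dini derivative used in \cite{MI16}. The next statement is a version of the direct Lyapunov theorems in \cite{ASW00,MI16}. A proof is included in Appendix~\ref{app:direct}.

\begin{proposition}\label{prop:direct}
If \eqref{sys} has an iISS Lyapunov function, then it is iISS.
\end{proposition}

\section{{\rm i}ISS of systems with superlinear growth}\label{sec:main}

\subsection{Linear systems with sparse inputs}

For $\delta\ge0$ and $\ell>0$ let
\[
S(\delta,\ell)=\big\{v\in L^\infty(0,\ell;Y):\ \|v\|_\infty\le1,\ \meas\{v\ne0\}\le\delta\big\}.
\]
For $\delta\ge0$ and $a>0$ define
\[
\kappa(\delta)=\sup_{v\in S(\delta,1)}\|\Phi_1v\|,\qquad
\tau(a)=\sup\{\delta\in[0,1]:\kappa(\delta)\le a\}.
\]
The corresponding functions for $B_0$ are $\kappa_0$ and $\tau_0$. The function $\kappa$ quantifies the uniform integrability property used in \cite{PS26,APS26}. By \eqref{comp}, an initial period of zero input does not change the response. Hence, for $\ell\le1$, we have $\|\Phi_\ell v\|\le\kappa(\delta)$ for all $v\in S(\delta,\ell)$, and in particular $\|\Phi_\ell\|\le\kappa(\ell)$.

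\begin{lemma}\label{lem:kappa}
\begin{enumerate}
\item[(a)] The function $\kappa$ is nondecreasing, subadditive and continuous, and $\kappa(0)=0$. For $a>0$ we have $\tau(a)>0$ and $\kappa(\tau(a))\le a$, with equality if $\tau(a)<1$.
\item[(b)] For $t\le1$, $\delta>0$ and $v\in L^\infty(0,t;Y)$,
\[
\|\Phi_tv\|\le2\kappa(\delta)\big(\|v\|_\infty+\|v\|_1/\delta\big).
\]
\item[(c)] If $B$ is $L^p$-admissible with $p<\infty$, then $\kappa(\delta)\le C\delta^{1/p}$. If $B\ne0$, then $\kappa(\delta)\ge\|\Phi_\delta\|\ge c\delta$ for some $c>0$ and all small $\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Monotonicity is clear, and subadditivity follows by splitting the set $\{v\ne0\}$. Proposition~\ref{prop:APS} gives $\kappa(\delta)\le C\lambda$ whenever $\delta\Psi(1/\lambda)\le1$, so $\kappa(\delta)\to0$ as $\delta\to0$. Since $0\le\kappa(\delta+h)-\kappa(\delta)\le\kappa(h)$, the function $\kappa$ is continuous. The claims about $\tau$ follow.

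(b) We may assume $\|v\|_\infty=1$. For $j\ge0$ let $E_j=\{2^{-j-1}<\|v\|\le2^{-j}\}$. Then $v=\sum_j\one_{E_j}v$ in $L^\infty$, and subadditivity gives
\[
\|\Phi_tv\|\le\sum_j2^{-j}\kappa(\meas E_j)\le\kappa(\delta)\sum_j2^{-j}\Big(1+\frac{\meas E_j}{\delta}\Big)\le2\kappa(\delta)\Big(1+\frac{\|v\|_1}{\delta}\Big).
\]

(c) For $v\in S(\delta,1)$ we have $\|v\|_p\le\delta^{1/p}$. For a constant input $y$ we have $\delta^{-1}\Phi_\delta y\to By$ in $X_{-1}$, and $X$ embeds continuously in $X_{-1}$.
\end{proof}

\subsection{Equivalence of 0-UGAS and iISS}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold with a growth function $g$ that satisfies \eqref{O}. Then the following are equivalent:
\begin{enumerate}
\item[(i)] system \eqref{sys} is 0-UGAS;
\item[(ii)] system \eqref{sys} is iISS;
\item[(iii)] system \eqref{sys} has a globally Lipschitz iISS Lyapunov function.
\end{enumerate}
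The function in {\rm(iii)} can be chosen to depend only on $A$, $B_0$, $B$ and $g$.
\end{theorem}

Proposition~\ref{prop:direct} gives (iii)$\Rightarrow$(ii), and setting $u=0$ gives (ii)$\Rightarrow$(i). The implication (i)$\Rightarrow$(iii) is proved in Section~\ref{sec:constr}. Note that $B_0$ does not enter \eqref{O}.

\begin{corollary}\label{cor:super}
Condition \eqref{O}, and thus the conclusion of Theorem~\ref{thm:main}, holds if
\[
\frac{g(r)}{r}\,\kappa\Big(\frac1{\ln(e+r)}\Big)\to0\qquad\text{as }r\to\infty .
\]
For every $L^\infty$-admissible $B$ this covers $g(r)=\max\{1,r\}$, as well as some growth function with $g(r)/r\to\infty$.
\end{corollary}

\begin{proof}
For each $c>0$ the hypothesis gives $\tau(cr/g(r))\ge1/\ln(e+r)$ for large $r$, which implies \eqref{O}. Linear growth is covered because $\kappa(\delta)\to0$. If $B\ne0$, a superlinear example is $g(r)=1+\int_0^r\kappa(1/\ln(e+s))^{-1/2}ds$. If $B=0$, every $g$ is covered.
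\end{proof}

The main theorem of \cite{MI16} is the case $Y=X$, $B=I$, $B_0\in L(U,X)$ and $g(r)=\max\{1,r\}$.

We shall use \eqref{O} in a discrete form. Put
\[
a_n=2^n/g(2^n),\qquad g_n=g(2^{n+2}),\qquad n\in\Z .
\]
For $r\in[2^n,2^{n+1}]$ we have $a_{n+1}/2\le r/g(r)\le2a_n$. Therefore \eqref{O} is equivalent to
\begin{equation}\label{Od}
\sum_{n\ge0}\tau(ca_n)=\infty\qquad\text{for every }c>0 .
\end{equation}

The next lemma produces a single gain that works at all levels $\|x\|\approx2^n$. The number $e_n$ plays the role of the input energy needed to cross the $n$-th level.

\begin{lemma}\label{lem:energy}
Assume \eqref{O} and let $\eps>0$. There are $\zeta\in\Kinf$ and numbers $0<e_n\le\min\{1,2^n\}$, $n\in\Z$, with $\sum_{n\ge0}e_n=\infty$, such that
\[
\|\Phi_1v+\Phi_1^0u\|\le\eps2^n\Big(2+\frac1{e_n}\int_0^1P_n(s)\,ds\Big)
\]
for all $n\in\Z$ and all bounded $v$ and $u$, where
\begin{equation}\label{Pn}
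P_n(s)=\zeta\big(\|v(s)\|/g_n\big)+\zeta\big(\|u(s)\|\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $b_n=\eps2^n/g_n=\eps a_{n+2}/4$. For integers $j\ge0$ put
\[
\delta_{j,n}=\min\big\{\tau(4^{-j-1}b_n),\ \tau_0(4^{-j-1}\eps2^n)\big\}\in(0,1].
\]
These numbers are nonincreasing in $j$. For fixed $j$ the second entry equals $1$ for large $n$, so $\sum_{n\ge0}\delta_{j,n}=\infty$ by \eqref{Od}. Choose integers $0=n_0<n_1<\dots$ with
\[
\sum_{n_j\le n<n_{j+1}}\delta_{j,n}\ge1,\qquad j\ge0 .
\]
Set $J(n)=j$ for $n_j\le n<n_{j+1}$ and $J(n)=|n|$ for $n<0$, and define $e_n=\min\{2^n,\delta_{J(n),n}\}$. Then $\sum_{n\ge0}e_n=\infty$.

For fixed $j$ we have $J(n)\ge j$, and hence $e_n\le\delta_{j,n}$, for all but finitely many $n\in\Z$. Thus $m_j=\sup_ne_n/\delta_{j,n}$ is finite. Let $I_0=[0,1]$ and $I_j=(2^{j-1},2^j]$ for $j\ge1$. Choose $\zeta\in\Kinf$ with $\zeta(s)\ge m_js$ for $s\in I_j$ and all $j$.

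Write $w=v/g_n$ as the finite sum of the functions $w_j=\one_{\{\|w\|\in I_j\}}w$. Lemma~\ref{lem:kappa}(b) with $\delta=\delta_{j,n}$ gives
\[
\|\Phi_1w_j\|\le2\cdot4^{-j-1}b_n\Big(2^j+\frac{m_j\|w_j\|_1}{e_n}\Big)
\le b_n\Big(2^{-j-1}+\frac1{e_n}\int_0^1\zeta(\|w_j\|)\,ds\Big).
\]
Summing over $j$ and multiplying by $g_n$, we obtain
\[
\|\Phi_1v\|\le\eps2^n\Big(1+\frac1{e_n}\int_0^1\zeta(\|v\|/g_n)\,ds\Big).
\]
The same computation applies to $\Phi^0_1u$, with $\kappa_0$, $1$ and $\eps2^n$ in place of $\kappa$, $g_n$ and $b_n$. Adding the two estimates proves the lemma.
\end{proof}

\subsection{Construction of the Lyapunov function}\label{sec:constr}

For each level we form an available storage function in the sense of Willems \cite{Wil72}. We then add truncations of these functions, a familiar device of converse Lyapunov theory; see for instance \cite{BM26}. Only the linear system enters the construction.

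\begin{proof}[Proof of Theorem~\ref{thm:main}, {\rm(i)}$\Rightarrow${\rm(iii)}]
Let \eqref{exp} hold, and use the standard equivalent norm $\|x\|_*=\sup_{t\ge0}e^{\omega t}\|T(t)x\|$. It satisfies $\|x\|\le\|x\|_*\le M\|x\|$ and $\|T(t)x\|_*\le e^{-\omega t}\|x\|_*$. Consequently
\begin{equation}\label{free}
\|T(t)x\|_*+\omega\int_0^t\|T(s)x\|_*\,ds\le\|x\|_* .
\end{equation}
Put $K=M/(1-e^{-\omega})$ and apply Lemma~\ref{lem:energy} with $\eps=1/(8K(1+\omega))$.

\emph{Step 1: one function for each level.} For $n\in\Z$ define
\begin{equation}\label{Qn}
Q_n(x)=\sup\Big\{2^{-n}\|z(t)\|_*+\int_0^t\Big[\omega\Big(2^{-n}\|z(s)\|_*-\frac14\Big)-\frac{P_n(s)}{e_n}\Big]ds\Big\}.
\end{equation}
The supremum is over all $t\ge0$ and all bounded $v$ and $u$. Here $z(s)=T(s)x+\Phi_sv+\Phi_s^0u$, and $P_n$ is given by \eqref{Pn}.

Consider first $x=0$, and extend $v$ and $u$ by zero to negative times. Cutting the past into unit intervals and using \eqref{comp} and Lemma~\ref{lem:energy}, we get
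\[
2^{-n}\|z(s)\|_*\le M\eps\sum_{i\ge0}e^{-\omega i}\Big(2+\frac1{e_n}\int_{s-i-1}^{s-i}P_n(r)\,dr\Big).
\]
With $E=e_n^{-1}\int_0^tP_n(s)\,ds$, this and Fubini's theorem give
\[
2^{-n}\|z(t)\|_*\le K\eps(2+E),\qquad\int_0^t2^{-n}\|z(s)\|_*\,ds\le K\eps(2t+E).
\]
Since $2K\eps\le1/4$ and $K\eps(1+\omega)\le1$, it follows that $Q_n(0)\le1/4$.

By \eqref{free}, replacing $x$ by $y$ changes the expression in \eqref{Qn} by at most $2^{-n}\|x-y\|_*$. Taking $t=0$ for the lower bound, we conclude that
\begin{equation}\label{Qb}
2^{-n}\|x\|_*\le Q_n(x)\le2^{-n}\|x\|_*+\tfrac14,\qquad|Q_n(x)-Q_n(y)|\le2^{-n}\|x-y\|_* .
\end{equation}

\emph{Step 2: the function $V$.} Fix $\chi\in C^1(\R)$ with $\chi=0$ on $(-\infty,1]$, $\chi=1$ on $[4,\infty)$ and $0<\chi'\le1$ on $(1,4)$. Define
\begin{equation}\label{V}
V(x)=\sum_{n\in\Z}e_n\,\chi(Q_n(x)).
\end{equation}
By \eqref{Qb} and $e_n\le2^n$,
\[
\sum_{n:\ 2^{n+2}\le\|x\|}e_n\le V(x)\le\sum_{n:\ 2^{n-1}<\|x\|_*}e_n\le4M\|x\| .
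\]
The left-hand side is a positive, nondecreasing and unbounded function of $\|x\|>0$. It is therefore bounded below by $\psi_1(\|x\|)$ for some $\psi_1\in\Kinf$.

By \eqref{Qb} again, $\chi'(Q_n(x))\ne0$ implies
\begin{equation}\label{active}
\tfrac12<2^{-n}\|x\|_*<4 ,
\end{equation}
and this holds for at most three values of $n$. Each term of \eqref{V} is $1$-Lipschitz for $\|\cdot\|_*$. At almost every point of a line segment, at most three terms have a nonzero derivative along the segment. Hence all finite partial sums, and so $V$ itself, are $3$-Lipschitz for $\|\cdot\|_*$.

\emph{Step 3: dissipation.} Let $x(\cdot)$ solve \eqref{sys} with input $u$, and put $v=F(x(\cdot),u(\cdot))$. Let $s\le t$. Any inputs competing in $Q_n(x(t))$ can be appended to the restriction of $(v,u)$ to $[s,t]$, and then compete in $Q_n(x(s))$. Therefore
\[
Q_n(x(t))-Q_n(x(s))\le\int_s^tf_n(r)\,dr,\qquad f_n=-\omega\Big(2^{-n}\|x\|_*-\frac14\Big)+\frac{P_n}{e_n}.
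\]
Thus the continuous function $q=Q_n(x(\cdot))$ is locally of bounded variation, and $dq\le f_n\,dr$ as measures. The chain rule for continuous functions of bounded variation yields
\[
\chi(q(t))-\chi(q(s))=\int_s^t\chi'(q)\,dq\le\int_s^t\chi'(q)f_n\,dr .
\]
Where $\chi'(q)\ne0$, inequality \eqref{active} holds. There $\|v\|\le g_n\xi(\|u\|)$ by \eqref{growth}, and so
\[
e_nf_n\le-\frac{\omega e_n}{4}+\zeta(\xi(\|u\|))+\zeta(\|u\|).
\]
Multiplying the previous inequality by $e_n$ and summing over $n$, we obtain
\[
V(x(t))-V(x(s))\le\int_s^t\big(-D(x(r))+\sigma(\|u(r)\|)\big)\,dr ,
\]
where $\sigma=3\,\zeta\circ\xi+3\zeta\in\K$ and $D(x)=\frac\omega4\sum_ne_n\chi'(Q_n(x))$.

For $x\ne0$ choose $n$ with $3/2\le2^{-n}\|x\|_*<3$. Then $Q_n(x)\in[3/2,13/4]$, and hence $D(x)\ge\frac\omega4e_n\min_{[3/2,13/4]}\chi'$. So $D$ is bounded away from zero on every set $\{r_1\le\|x\|\le r_2\}$ with $r_1>0$, while $D(0)=0$. Consequently
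\[
\alpha(r)=\inf_{x\in X}\big\{D(x)+\big|r-\|x\|\big|\big\}
\]
belongs to $\PD$ and satisfies $\alpha(\|x\|)\le D(x)$. This proves \eqref{diss}. The function $V$ does not depend on $F$ or $\xi$.
\end{proof}

\begin{remark}
For $g(r)=\max\{1,r\}$ we have $\inf_{n\ge0}\delta_{j,n}>0$ for each $j$, so one may take $e_n=1$ for $n\ge0$ in Lemma~\ref{lem:energy}. Then $V(x)\asymp\ln\|x\|$ for large $\|x\|$, like the function $\ln(1+\langle Px,x\rangle)$ of \cite{Son98,MI16}.
\end{remark}

\subsection{Necessity of the growth condition}

In this subsection and the next one, $T$ is exponentially stable and $M$ is as in \eqref{exp}. We test the growth condition on the single system
\begin{equation}\label{test}
\dot x(t)=Ax(t)+g(\|x(t)\|)Bu(t),\qquad U=Y .
\end{equation}
It satisfies Assumption~\ref{ass}, has growth $g$, and is 0-UGAS.

A large state amplifies the input of \eqref{test} only for as long as it stays large. We therefore measure how much of a response is left after a further time $\ell'\ge0$:
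\[
k(\delta,\ell,\ell')=\sup_{v\in S(\delta,\ell)}\|T(\ell')\Phi_\ell v\| .
\]
For $\ell'\le\ell''$ and $L,\ell>0$ we have
\begin{equation}\label{kprop}
k(\delta,\ell,\ell'')\le Mk(\delta,\ell,\ell'),\qquad k(\delta,L,\ell')\le M\lceil L/\ell\rceil\,k(\delta,\ell,\ell').
\end{equation}
The first inequality is clear. For the second, prepend a zero input so that the total length becomes $\lceil L/\ell\rceil\ell$, cut the input into pieces of length $\ell$, and apply \eqref{comp}.

\begin{definition}
The pair $(A,B)$ is \emph{persistent} if there are $c_0,\delta_0>0$ and a nondecreasing function $\ell:(0,\delta_0]\to(0,1]$ such that
\[
k(\delta,\ell(\delta),\ell(\delta))\ge c_0\,\kappa(\delta),\qquad0<\delta\le\delta_0 .
\]
\end{definition}

\begin{proposition}\label{prop:pers}
Let $T$ be exponentially stable. The pair $(A,B)$ is persistent in each of the following cases.
\begin{enumerate}
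\item[(a)] $T(1)$ is bounded below. This holds if $T$ extends to a group.
\item[(b)] $\kappa(\delta)\asymp\|\Phi_\delta\|\asymp\delta^\eta$ as $\delta\to0$, for some $\eta\in(0,1]$.
\end{enumerate}
Case {\rm(b)} holds with $\eta=1$ if $B\ne0$ is bounded or $L^1$-admissible. It also holds if $T$ is analytic and $\|(\lambda-A_{-1})^{-1}B\|_{L(Y,X)}\asymp\lambda^{-\eta}$ as $\lambda\to+\infty$.
\end{proposition}

The proof is in Appendix~\ref{app:pers}.

\begin{theorem}\label{thm:nec}
Let $T$ be exponentially stable, let $B$ be $L^\infty$-admissible, and let $(A,B)$ be persistent. Let $g$ be a growth function such that $g(r)/r$ is nondecreasing for large $r$. Then the following are equivalent:
\begin{enumerate}
\item[(i)] condition \eqref{O} holds;
\item[(ii)] every system \eqref{sys} with these $A$ and $B$ that satisfies Assumption~\ref{ass} and has growth $g$ is iISS;
\item[(iii)] system \eqref{test} is iISS.
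\end{enumerate}
\end{theorem}

Two lemmas prepare the proof. The first shows that cancellation can be avoided at the price of a factor $2$.

\begin{lemma}\label{lem:sign}
Let $x\in X$, $\ell,\ell'\in(0,1]$ and $v\in L^\infty(0,\ell;Y)$. There is a measurable $w$ with $w(t)\in\{0,v(t),-v(t)\}$ such that $z(t)=T(t)x+\Phi_tw$ satisfies
\[
\min_{0\le t\le\ell}\|z(t)\|\ge\frac1M\|T(\ell)x\|,\qquad\|T(\ell')z(\ell)\|\ge\frac12\|T(\ell')\Phi_\ell v\| .
\]
\end{lemma}

\begin{proof}
Choose $x^*\in X^*$ with $\|x^*\|\le1$ and $x^*(T(\ell)x)=\|T(\ell)x\|$. The set function $\nu(E)=\operatorname{Re}x^*(\Phi_\ell(\one_Ev))$ is additive, and $|\nu(E)|\le\|v\|_\infty\kappa(\meas E)$. By Lemma~\ref{lem:kappa}(a) it is a finite signed measure on $(0,\ell)$.

Let $E_+,E_-$ be a Hahn decomposition for $\nu$. Put $w_\pm=\pm\one_{E_\pm}v$, and let $z_\pm$ be the corresponding trajectories. By \eqref{comp},
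\[
M\|z_\pm(t)\|\ge\operatorname{Re}x^*\big(T(\ell-t)z_\pm(t)\big)=\|T(\ell)x\|\pm\nu\big(E_\pm\cap(0,t)\big)\ge\|T(\ell)x\| .
\]
So both choices satisfy the first inequality. Since $z_+(\ell)-z_-(\ell)=\Phi_\ell v$, at least one of them satisfies the second.
\end{proof}

\begin{lemma}\label{lem:cascade}
Suppose that $R>0$ and that positive numbers $\rho_i$, $\delta_i$ and $\ell_i\le1$ satisfy $\rho_i\to\infty$, $\sum_i\delta_i<\infty$ and
\begin{equation}\label{step}
R\,g(\rho_i)\,k(\delta_i,\ell_i,\ell_{i+1})\ge\rho_{i+1},\qquad i\ge0 .
\end{equation}
Then \eqref{test} has an unbounded solution whose input is bounded and vanishes outside a set of finite measure. In particular, \eqref{test} is not iISS.
\end{lemma}

\begin{proof}
We construct states $x_i$, $i\ge1$, with $\|T(\ell_i)x_i\|\ge M\rho_i$. By \eqref{step} for $i=0$ we have $T(\ell_1)\ne0$, so a suitable $x_1$ exists.

Given $x_i$, choose $v\in S(\delta_i,\ell_i)$ with $\|T(\ell_{i+1})\Phi_{\ell_i}v\|\ge\frac12k(\delta_i,\ell_i,\ell_{i+1})$. Apply Lemma~\ref{lem:sign} to $x_i$, $\ell_i$, $\ell_{i+1}$ and the input $4MRg(\rho_i)v$. We obtain $w$ and $z$ with $\|z\|\ge\rho_i$ on $[0,\ell_i]$. The state $x_{i+1}=z(\ell_i)$ satisfies
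\[
\|T(\ell_{i+1})x_{i+1}\|\ge MR\,g(\rho_i)\,k(\delta_i,\ell_i,\ell_{i+1})\ge M\rho_{i+1}.
\]
Moreover, $z$ solves \eqref{test} with the input $u=w/g(\|z\|)$. As $g$ is nondecreasing, $\|u\|_\infty\le4MR$, and $\meas\{u\ne0\}\le\delta_i$.

Concatenate these pieces, and extend the input by zero if $\sum_i\ell_i<\infty$. The resulting solution is unbounded. On the other hand, $\int_0^\infty\mu(\|u\|)\,ds\le\mu(4MR)\sum_i\delta_i<\infty$ for every $\mu\in\K$. Hence \eqref{iiss} cannot hold.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
Theorem~\ref{thm:main} gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is immediate.

Suppose that \eqref{O} fails. By \eqref{Od} there is $c>0$ such that the numbers $d_n=\tau(ca_n)$, $n\ge0$, are summable. For large $n$ they are nonincreasing, smaller than $1$ and in the domain of $\ell(\cdot)$. Thus $\kappa(d_n)=ca_n$ by Lemma~\ref{lem:kappa}(a), and $\ell_n=\ell(d_n)$ is nonincreasing. Persistence and \eqref{kprop} give
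\[
g(2^n)\,k(d_n,\ell_n,\ell_{n+1})\ge\frac{c_0}{M}\,g(2^n)\,\kappa(d_n)=\frac{c_0c}{M}\,2^n .
\]
So Lemma~\ref{lem:cascade} applies to the triples $(2^n,d_n,\ell_n)$ for large $n$, with $R=2M/(c_0c)$. Hence (iii) fails.
\end{proof}

\begin{remark}\label{rem:cont}
Restricting to bounded continuous inputs, as in \cite{MI16}, does not change the conclusion. If \eqref{test} is iISS for such inputs, then it is iISS; see Appendix~\ref{app:cont}.
\end{remark}

\begin{remark}\label{rem:power}
Let $\kappa(\delta)\asymp\delta^\eta$ as $\delta\to0$, and let $g(r)/r$ be eventually nondecreasing. Then $r/g(r)$ is bounded and $\tau(a)\asymp a^{1/\eta}$ on bounded sets. So \eqref{O} becomes
\begin{equation}\label{Oeta}
\int_1^\infty\Big(\frac{r}{g(r)}\Big)^{1/\eta}\frac{dr}{r}=\infty .
\end{equation}
For the growth functions
\[
G_\gamma(r)=\max\{1,r\}\ln^\gamma(e+r),\qquad\gamma\ge0,
\]
this means $\gamma\le\eta$.
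\end{remark}

Persistence can be dropped if $F$ may depend on the recent past, however short. Fix $d>0$, let $\hat X=C([-d,0],X)$ with the supremum norm, and write $x_t=x(t+\cdot)\in\hat X$. Consider
\begin{equation}\label{delay}
\dot x(t)=Ax(t)+B_0u(t)+BF(x_t,u(t)),\qquad F:\hat X\times U\to Y .
\end{equation}
The conditions on $F$ and the stability notions now refer to the state $x_t\in\hat X$.

\begin{corollary}\label{cor:delay}
Let $T$ be exponentially stable, let $B$ be $L^\infty$-admissible, and let $d>0$. Let $g$ be a growth function such that $g(r)/r$ is nondecreasing for large $r$. Then all systems \eqref{delay} that satisfy Assumption~\ref{ass} and have growth $g$ are iISS if and only if \eqref{O} holds.
\end{corollary}

\begin{proof}
For $\varphi\in\hat X$ and $s\in[-d,0]$ let $(\hat T(t)\varphi)(s)$ equal $\varphi(t+s)$ if $t+s\le0$, and $T(t+s)\varphi(0)$ otherwise. Let $(\hat\Phi_tv)(s)=\Phi_{\max\{t+s,0\}}v$, and define $\hat\Phi^0_t$ in the same way. Then $\hat T$ is an exponentially stable $C_0$-semigroup, and \eqref{delay} is equation \eqref{mild} for $x_t$ with $\hat T,\hat\Phi,\hat\Phi^0$.

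The new input maps are bounded, satisfy \eqref{comp} and produce continuous trajectories. Since $\|\Phi_1v\|\le\|\hat\Phi_1v\|\le\sup_{t\le1}\|\Phi_tv\|$, and likewise for $\hat\Phi^0$, the functions $\kappa$ and $\kappa_0$ are unchanged. The existence theory and the proofs of Theorems~\ref{thm:main} and~\ref{thm:nec} use the control operators only through these properties and through $\kappa(0+)=\kappa_0(0+)=0$. So both theorems apply, and it remains to check persistence.

Take the constant $\ell=\min\{d,1\}$. Then $(\hat T(\ell)\hat\Phi_\ell v)(-\ell)=\Phi_\ell v$. By \eqref{kprop} with $L=1$, the function $\hat k$ of the new system satisfies
\[
\hat k(\delta,\ell,\ell)\ge k(\delta,\ell,0)\ge\frac{\kappa(\delta)}{M\lceil1/\ell\rceil}. \qedhere
\]
\end{proof}

\subsection{The critical logarithmic exponent}

For the functions $G_\gamma$ the threshold can be located without persistence and without delay.

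\begin{theorem}\label{thm:exp}
Let $T$ be exponentially stable, and let $B\ne0$ be $L^p$-admissible for some $p\in[1,\infty)$. Then
\[
\gamma^*=\limsup_{\delta\to0}\frac{\ln\kappa(\delta)}{\ln\delta}
\]
lies in $[1/p,1]$. If $0\le\gamma<\gamma^*$, then every system \eqref{sys} that satisfies Assumption~\ref{ass} and has growth $G_\gamma$ is iISS. If $\gamma>\gamma^*$, then \eqref{test} with $g=G_\gamma$ is not iISS.
\end{theorem}

\begin{proof}
The bounds on $\gamma^*$ follow from Lemma~\ref{lem:kappa}(c).

Let $\gamma<\gamma^*$ and $c>0$. There are arbitrarily small $\delta\in(0,1/4]$ with $\kappa(\delta)\le c\delta^\gamma$. For $g=G_\gamma$ and $n\ge2$ we have $a_n\ge n^{-\gamma}$, so $\tau(ca_n)\ge\delta$ for $2\le n\le1/\delta$. The terms with $1/(2\delta)\le n\le1/\delta$ therefore add up to at least $1/4$. Hence the series in \eqref{Od} diverges, and Theorem~\ref{thm:main} applies.

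Now let $\gamma>\gamma^*$, and fix $\gamma^*<\eta_0<\eta<\gamma$. Then $\kappa(\delta)\ge\delta^{\eta_0}$ for all small $\delta$. Put $J=\lceil p\eta\log_2(1/\delta)\rceil$, so that $\kappa(2^{-J})\le C\delta^\eta$ by Lemma~\ref{lem:kappa}(c). Cutting $[0,1]$ at the points $1-2^{-j}$, $1\le j\le J$, and using \eqref{comp}, we get
\[
\delta^{\eta_0}\le\kappa(\delta)\le C\delta^\eta+\sum_{j=1}^Jk(\delta,2^{-j},2^{-j}).
\]
For small $\delta$ we have $\delta^{\eta_0}>(C+J)\delta^\eta$. Hence there is $h\in[\delta^{p\eta}/2,1]$ with $k(\delta,h,h)\ge\delta^\eta$.

Apply this to $\delta=d_m:=2^{-m\gamma/\eta}$ for large integers $m$. We obtain $h_m$ with
\begin{equation}\label{hm}
2^{-mp\gamma-1}\le h_m\le1,\qquad k(d_m,h_m,h_m)\ge2^{-m\gamma}.
\end{equation}
The $h_m$ need not be monotone. However, \eqref{kprop} and \eqref{hm} limit the loss in passing from $h_m$ to $h_{m+1}$: for large $m$,
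\begin{equation}\label{trans}
k(d_{m+1},h_m,h_{m+1})\ge\frac{h_m}{2M}\,2^{-(m+1)\gamma}\ge2^{-2^m}.
\end{equation}

We list the triples $(\rho_i,\delta_i,\ell_i)$ for Lemma~\ref{lem:cascade} in consecutive stages, one for each large $m$. Stage $m$ consists of
\[
(2^n,d_m,h_m)\quad\text{for }n=2^m,\dots,2^{m+2}-1,\qquad\text{followed by}\qquad\big(2^{2^{m+2}},d_{m+1},h_m\big).
\]
For a triple of the first kind, \eqref{hm} gives
\[
G_\gamma(2^n)\,k(d_m,h_m,h_m)\ge2^n(n\ln2)^\gamma2^{-m\gamma}\ge(\ln2)^\gamma2^n .
\]
So \eqref{step} holds with $R=2/(\ln2)^\gamma$. The last triple of stage $m$ is followed by $(2^{2^{m+1}},d_{m+1},h_{m+1})$. There \eqref{step} follows from \eqref{trans}, because $R\ge1$ and $2^{m+2}-2^m\ge2^{m+1}$.

Finally, $\rho_i\to\infty$, and $\sum_i\delta_i\le\sum_m2^{m+2}d_m<\infty$ since $\gamma>\eta$. Lemma~\ref{lem:cascade} completes the proof.
\end{proof}

\section{Examples}\label{sec:ex}

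In this section $g$ is a growth function with $g(r)/r$ nondecreasing for large $r$.

\begin{example}
Consider the heat equation on $X=L^2(0,1)$ with the boundary values $x(0,t)=v(t)$ and $x(1,t)=0$, where $v=F(x,u)$. The semigroup is analytic and exponentially stable. The operator $(\lambda-A_{-1})^{-1}B$ maps $1$ to the function $l\mapsto\sinh(\sqrt\lambda(1-l))/\sinh\sqrt\lambda$, whose norm is $\asymp\lambda^{-1/4}$. By Proposition~\ref{prop:pers}, Theorem~\ref{thm:nec} and \eqref{Oeta}, all systems of growth $g$ are iISS if and only if $\int_1^\infty r^3g(r)^{-4}dr=\infty$.

For the transport equation $\partial_tx=-\partial_lx$ on $L^p(0,1)$, $1\le p<\infty$, with inflow $x(0,t)=v(t)$, we have $(\Phi_1v)(l)=v(1-l)$. Hence $\kappa(\delta)=\|\Phi_\delta\|=\delta^{1/p}$ for $\delta\le1$, and the criterion is $\int_1^\infty r^{p-1}g(r)^{-p}dr=\infty$.
\end{example}

\begin{example}
The threshold is also attained by a local nonlinearity. On the real space $X=C[0,1]$ consider
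\begin{equation}\label{flux}
\partial_tx=\partial_l^2x-x,\qquad-\partial_lx(0,t)=g(|x(0,t)|)\,u(t),\qquad\partial_lx(1,t)=0 .
\end{equation}
We claim that \eqref{flux} is iISS if and only if $\int_1^\infty r\,g(r)^{-2}dr=\infty$.

Here $A=\partial_l^2-1$ with Neumann conditions, $U=Y=\R$, and $B=-A_{-1}b$ with $b(l)=\cosh(1-l)/\sinh1$. The method of images gives
\[
(\Phi_tv)(l)=\int_0^tH(t-s,l)v(s)\,ds,\qquad H(t,l)=\frac{e^{-t}}{\sqrt{\pi t}}\sum_{j\in\Z}e^{-(l-2j)^2/(4t)} .
\]
For $t\le1$ both $\sup_lH(t,l)$ and $H(t,0)$ are $\asymp t^{-1/2}$. Thus $\kappa(\delta)\asymp\delta^{1/2}$, and Theorem~\ref{thm:main} gives iISS if the integral diverges.

If it converges, then $\sum_{n\ge0}a_n^2<\infty$, and we use the classical blow-up mechanism of \cite{Wal75,Myd94}. Choose $c>0$ with $\int_0^\delta H(s,0)\,ds\ge c\sqrt\delta$ for $\delta\le1$, and $n_0$ with $a_n\le1$ for $n\ge n_0$. Take $x_0=0$ and $u\equiv R$, where $cR\ge2$ and $cRg(0)\ge2^{n_0}$. Suppose that the solution is global. Its boundary value $y(t)=x(0,t)\ge0$ satisfies
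\[
y(t)=R\int_0^tH(t-s,0)\,g(y(s))\,ds ,
\]
so $y\ge2^{n_0}$ on $[1,\infty)$. If $n\ge n_0$ and $y\ge2^n$ on $[t_n,\infty)$, then $y\ge cRg(2^n)a_n\ge2^{n+1}$ on $[t_n+a_n^2,\infty)$. Since $\sum a_n^2<\infty$, this is a contradiction.
\end{example}

\begin{example}\label{ex:gap}
In general $\kappa(\delta)$ cannot be replaced by $\|\Phi_\delta\|$ in \eqref{O}. Let $X$ be the Hilbert sum of the spaces $\C^N$, $N\ge1$, and let $Y=\ell^2$. Define $(A,B)$ by
\[
\dot x_{N,j}=(-1+2\pi\mathrm{i}\,j2^N)\,x_{N,j}+v_N,\qquad1\le j\le N .
\]
Then $B\in L(Y,X_{-1})$ and $e^tT(t)$ is unitary. We show that \eqref{test} with $g=G_\gamma$ is iISS exactly for $\gamma\le1/2$, although all its solutions are global for every $\gamma<1$.

Let $P(s)=\sum_{j=1}^Nc_je^{2\pi\mathrm{i}j2^Ns}$ with $\sum_j|c_j|^2=1$. Then $|P|^2\le N$, and $|P|^2$ has mean $1$ over each period of length $2^{-N}$. For $0<t\le1$ it follows that
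\[
\int_0^t|P|^2ds\le\min\{Nt,\ t+2^{-N}\}\le t\,L(t),\qquad L(t)=\max\{2,\log_2(1/t)\}.
\]
Duality in each block and the Cauchy--Schwarz inequality give $\|\Phi_tv\|^2\le tL(t)\|v\|_2^2$. So $B$ is $L^2$-admissible, $\kappa(\delta)\le\sqrt{2\delta}$, and
\begin{equation}\label{interval}
\|\Phi_t\|\le t\sqrt{L(t)},\qquad0<t\le1 .
\end{equation}

For a lower bound on $\kappa$, let $E=\{s\in[0,1]:\operatorname{dist}(2^Ns,\Z)\le1/(6N)\}$. This set has measure $1/(3N)$. Take $v_N=\one_E$ and all other components zero. For $s\in E$ and $1\le j\le N$ we have $\cos(2\pi j2^N(1-s))\ge1/2$. Hence $\operatorname{Re}(\Phi_1v)_{N,j}\ge1/(6eN)$, and $\kappa(1/(3N))\ge1/(6e\sqrt N)$. Thus $\kappa(\delta)\asymp\delta^{1/2}$. The claim about iISS follows from Proposition~\ref{prop:pers}(a), Theorem~\ref{thm:nec} and Remark~\ref{rem:power}.

Now let $1/2<\gamma<1$, and suppose that a solution has a finite interval of existence. For large $n$ let $t_n$ be the first time at which $\|x\|=2^n$. The differences $\Delta_n=t_{n+1}-t_n$ are summable. Since $T$ is contractive,
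\[
2^{n+1}\le2^n+\|\Phi_{\Delta_n}\|\,G_\gamma(2^{n+1})\,\|u\|_\infty .
\]
By \eqref{interval} we have $\|\Phi_t\|\le Ct^\gamma$ for $t\le1$. Hence $\Delta_n\ge c/n$ for some $c>0$ and all large $n$, which contradicts summability.
\end{example}

\section{Conclusion}\label{sec:concl}

For every $L^\infty$-admissible control operator, the equivalence of 0-UGAS and iISS extends beyond linear growth in the state. Condition \eqref{O} is always sufficient, and one Lipschitz Lyapunov function serves all nonlinearities of the given growth. For exponentially stable semigroups and eventually nondecreasing $g(r)/r$, the condition is exact for persistent pairs. It is exact for all admissible pairs once a delay is allowed.

We have not determined whether \eqref{O} is necessary for delay-free systems without persistence. For nonzero operators that are $L^p$-admissible with $p<\infty$, Theorem~\ref{thm:exp} gives the critical logarithmic exponent in that case, but it does not decide the endpoint $\gamma=\gamma^*$.

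\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:direct}}\label{app:direct}

The function $\tilde\alpha(y)=\min\{\alpha(r):\psi_2^{-1}(y)\le r\le\psi_1^{-1}(y)\}$ belongs to $\PD$, and $\alpha(\|x\|)\ge\tilde\alpha(V(x))$. By \cite[Lemma IV.1]{ASW00}, every function in $\PD$ is bounded below by a product $\alpha_1\alpha_2$ with $\alpha_1\in\Kinf$ and $\alpha_2\in\LL$. Choose such a product for $\tilde\alpha$.

Let $y=V(x(\cdot))$ along a maximal solution. Fix $t$ and put $E=\int_0^t\sigma(\|u\|)\,ds$. By \eqref{diss},
\[
y(t)-E\le y(s)\le y(0)+E,\qquad0\le s\le t .
\]
In particular the solution is bounded on bounded intervals, and so it is global.

Suppose that $y(t)>2E$. Then $y(t)<2y(0)$ and $E<y(0)$, and hence $y(t)/2\le y(s)\le2y(0)$ on $[0,t]$. Now \eqref{diss} gives $t\,\alpha_1(y(t)/2)\,\alpha_2(2y(0))\le2y(0)$. Thus in all cases $y(t)\le\max\{\beta_0(y(0),t),2E\}$, where
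\[
\beta_0(r,t)=re^{-t}+2\min\Big\{r,\ \alpha_1^{-1}\Big(\frac{2r}{t\,\alpha_2(2r)}\Big)\Big\}
\]
and the minimum is read as $r$ for $t=0$. We have $\beta_0\in\KL$. So \eqref{iiss} holds with $\beta(r,t)=\psi_1^{-1}(\beta_0(\psi_2(r),t))$, $\theta(r)=\psi_1^{-1}(2r)$ and $\mu=\sigma$. \qed

\subsection{Proof of Proposition~\ref{prop:pers}}\label{app:pers}

In case (a) take $\ell\equiv1$.

In case (b) choose an integer $N$ so large that $\|\Phi_{N\delta}\|\ge2\kappa(\delta)$ for all small $\delta$. Cutting $[0,N\delta]$ into $N$ equal pieces and using \eqref{comp}, we get
\[
\|\Phi_{N\delta}\|\le\kappa(\delta)+(N-1)M\,k(\delta,\delta,\delta).
\]
Hence $k(\delta,\delta,\delta)\ge\kappa(\delta)/(NM)$, and we can take $\ell(\delta)=\delta$.

Bounded operators are $L^1$-admissible, and for a nonzero $L^1$-admissible $B$, Lemma~\ref{lem:kappa}(c) gives (b) with $\eta=1$.

Finally, let $T$ be analytic and let the resolvent condition hold. For $0<t\le1$,
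\[
T_{-1}(t)B=(t^{-1}-A)T(t)\,(t^{-1}-A_{-1})^{-1}B
\]
has norm at most $Ct^{\eta-1}$ in $L(Y,X)$. As $t^{\eta-1}$ is nonincreasing, $\kappa(\delta)\le C\delta^\eta/\eta$. This estimate also shows that $B$ is automatically $L^\infty$-admissible. Conversely, for $y\in Y$ and $w(s)=e^{\lambda s-1}y$,
\[
(\lambda-A_{-1})^{-1}By=\int_0^\infty e^{-\lambda s}T_{-1}(s)By\,ds=\sum_{i\ge0}e^{-i}\,T(i/\lambda)\,\Phi_{1/\lambda}w .
\]
Thus $\|(\lambda-A_{-1})^{-1}B\|\le2M\|\Phi_{1/\lambda}\|$. This gives $\kappa(\delta)\ge\|\Phi_\delta\|\ge c\delta^\eta$ for small $\delta$. \qed

\subsection{Proof of Remark~\ref{rem:cont}}\label{app:cont}

Assume that \eqref{test} is iISS for bounded continuous inputs. Let $x$ be a solution on $[0,t]$ with $u\in L^\infty(\R_+;Y)$. The averages $u_j(s)=j\int_s^{s+1/j}u(r)\,dr$ are continuous, are bounded by $\|u\|_\infty$, and converge to $u$ almost everywhere. Let $x_j$ be the corresponding solutions with the same initial state. By \eqref{iiss}, there is $r$ that bounds $\|x\|$ and all $\|x_j\|$ on $[0,t]$.

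Let $L$ be a Lipschitz constant of $g$ on $[0,r]$, and choose $h\in(0,1]$ with $L\|u\|_\infty\kappa(h)\le1/2$. Write
\[
g(\|x_j\|)u_j-g(\|x\|)u=\big(g(\|x_j\|)-g(\|x\|)\big)u_j+g(\|x\|)(u_j-u).
\]
The last term is bounded and tends to zero in $L^1$. By Lemma~\ref{lem:kappa}(a) and (b), its response on intervals of length at most $h$ tends to zero uniformly. On each such interval $I\subset[0,t]$ with left endpoint $s$ we therefore have
\[
\sup_I\|x_j-x\|\le M\|x_j(s)-x(s)\|+\tfrac12\sup_I\|x_j-x\|+o(1).
\]
After finitely many steps we obtain $x_j(t)\to x(t)$. Estimate \eqref{iiss} passes to the limit by dominated convergence, and it then implies that all maximal solutions are global. \qed

\end{document}
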